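# On second-order quantum backpropagation, coherent counters, and small hypothesis states

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic differentiation delivers the Hessian of a classical model with $M$ parameters for the price of $O(M)$ function evaluations. For quantum models, no method is known that matches the classical cost of even the gradient, so one might expect second derivatives to be further out of reach. Here, we show that they are not. All entries of the Hessian and of the quantum Fisher information matrix of an arbitrary pure-state variational circuit can be estimated to precision $\varepsilon$ with $O(M\log M/\varepsilon^2)$ circuit runs, the number that the parameter-shift rule spends on the gradient alone. The estimator is exactly unbiased and uses one data register, $O(M)$ small quantum counters, and the complex conjugate of the circuit and its input. For unknown quantum data, whose conjugate may be unavailable, we give a second protocol based on gentle measurement, in which an $M\times M$ matrix replaces the exponentially large hypothesis state. At constant precision both protocols use $\tilde O(M^2)$ operations, quantum and classical combined, improving on $\tilde O(M^{5/2})$. We also prove that the number of layer calls in the first protocol is optimal up to one logarithm for $\varepsilon\ge M^{-1/2}$, and that without quantum memory $\Omega(M^2/\varepsilon^2)$ copies of the data are needed.

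## 1 Introduction

Many algorithms for parameterized models need curvature as well as slope. Newton-type methods use the Hessian, while the quantum natural gradient and variational time evolution use the Fubini–Study metric [4, 5]. Classically, one Hessian-vector product costs a constant number of function evaluations, so the whole matrix costs $O(M)$ of them [2, 3]. On a quantum computer, the usual procedure runs a separate experiment for each of the $M^2$ entries [6].

Abbas et al. [1] asked whether quantum models can reuse intermediate information as backpropagation does. Their gradient protocol attains the classical scaling in quantum operations, but it maintains a classical hypothesis state of exponential size. They also showed that removing this cost in general would yield an equally efficient algorithm for shadow tomography.

In this work, we ask the same question one order higher: *can the curvature of a general quantum model be computed with the overhead of classical automatic differentiation?* To our knowledge, this has been studied only for circuits with special commutation structure [15, 16]. The classical route applies a cheap gradient $M$ times, and is therefore not available. We show that the answer is nevertheless yes, in time and memory and in both quantum and classical resources.

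The reason is that the Hessian and the metric are made of inner products among $O(M)$ unit vectors. At fixed precision their rows are highly redundant, and information can be reused *between* rows. We give two protocols that do so, together with lower bounds.

| Method | Operations | Additional access |
|---|---|---|
| Entry by entry [6] | $\tilde O(M^3/\varepsilon^2)$ | none |
| Fast gradients, row by row [7, 8, 9] | $\tilde O(M^{5/2}/\varepsilon)$ | invertible input preparation |
| Protocol of [1], row by row | $\tilde O(nM^2/\varepsilon^4)$ quantum, exponential in $n$ classical | circuit description |
| **Theorem 6** | $\tilde O(M^2/\varepsilon^2)$ | conjugate input and circuit |
| **Theorem 7** | $\tilde O(M^2/\varepsilon^4)$ quantum, $\tilde O(M^2/\varepsilon^5)$ classical | none |
| **Theorem 9** (lower bound) | $\Omega(M^2\min\{\varepsilon^{-2},\sqrt M/\varepsilon\})$ layer calls | known input, conjugates allowed |

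*Table 1. The cost of estimating every entry of the Hessian or metric of an $n$-qubit model.*

## 2 Backpropagation scaling beyond first order

We extend Definition 1 of [1] by granting a factor of $M$ for each additional derivative, as in the classical case.

**Definition 1 (Backpropagation scaling at order $r$).** Let $F^{(r)}(\theta)$ be an estimate of all order-$r$ partial derivatives of $F(\theta)$, $\theta\in\mathbb R^M$, each accurate to a constant $\varepsilon$. An algorithm has backpropagation scaling at order $r$ if
$$\mathrm{TIME}(F^{(r)})\le c_t\,M^{r-1}\,\mathrm{TIME}(F),\qquad \mathrm{MEMORY}(F^{(r)})\le c_m\,\mathrm{MEMORY}(F),$$
with $c_t,c_m=\mathrm{polylog}(M)$. The write-only output does not count as memory.

The definition in [1] asks for logarithmic factors. We allow polylogarithmic ones, as its main protocol also requires. Following its Appendix A, we take $\mathrm{TIME}(F)=\Theta(M/\varepsilon^2)$ and $\mathrm{MEMORY}(F)=\tilde\Theta(n+M)$.

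We assign unit cost to a copy of the input, a call to a fixed layer or its inverse, a controlled Pauli operator or Pauli rotation, a two-qubit gate, and an arithmetic operation. Throughout, $0<\varepsilon\le1$, the failure probability is $\delta$, and $\tilde O$ hides powers of $\log(M/\varepsilon\delta)$.

## 3 Curvature of variational quantum models

The following model contains both the variational circuits and the quantum neural networks of [1].

**Definition 2 (Network).** A network consists of an $n$-qubit input state $\rho$, arbitrary fixed layers $U_1,\dots,U_M$, Pauli operators $P_1,\dots,P_M$, and a Hermitian unitary $O$ whose controlled version has unit cost. Its circuit and output are
$$U(\theta)=e^{i\theta_MP_M}U_M\cdots e^{i\theta_1P_1}U_1,\qquad F(\theta)=\mathrm{Tr}[O\,U(\theta)\rho\,U(\theta)^\dagger].$$
A *run* is one pass of one register through the $M$ layers, in either direction.

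Fix $\theta$, and let $V_k=e^{i\theta_kP_k}U_k\cdots e^{i\theta_1P_1}U_1$. Set $Q_k=V_k^\dagger P_kV_k$, $\ \mathcal O=V_M^\dagger OV_M$ and $\langle A\rangle=\mathrm{Tr}[\rho A]$. Then
$$U(\theta+x)=U(\theta)\,e^{ix_MQ_M}\cdots e^{ix_1Q_1}.$$
For $j\le k$, the Hessian of $F$ is therefore
$$H_{jk}=-\big\langle[Q_j,[Q_k,\mathcal O]]\big\rangle=2\,\mathrm{Re}\langle Q_j\mathcal OQ_k\rangle-2\,\mathrm{Re}\langle Q_jQ_k\mathcal O\rangle. \tag{1}$$
The *metric* is
$$g_{jk}=\mathrm{Re}\langle Q_jQ_k\rangle-\langle Q_j\rangle\langle Q_k\rangle. \tag{2}$$
For pure $\rho$, the matrix $4g$ is the quantum Fisher information. For mixed $\rho$, $g$ is the Fubini–Study metric of a purification. It suffices to give algorithms for $g$.

**Lemma 3 (A Hessian is part of a metric).** For every network and every $\theta$, there is a network with $3M$ parameters and input $|0\rangle\langle0|\otimes\rho$ whose metric $g'$ at the origin satisfies
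$$H_{jk}=2g'_{j,M+k}-2g'_{j,2M+k}\qquad(j\le k).$$
One run of the new network costs five runs of the original.

*Proof.* For a unitary $W$, define the Hermitian unitary
$$\mathcal D(W)=|1\rangle\langle0|\otimes W+|0\rangle\langle1|\otimes W^\dagger.$$
In the state $|0\rangle\langle0|\otimes\rho$, the operator $\mathcal D(W)$ has mean zero and $\mathcal D(W)\mathcal D(W')$ has mean $\langle W^\dagger W'\rangle$.

Let a *marked pass* be $U(\theta)$ with a new rotation, generated by $X\otimes P_k$, inserted after each $e^{i\theta_kP_k}$. The new circuit applies, in order:

1. a marked pass, then $O$ controlled on the ancilla, then $U(\theta)^\dagger$;
2. a marked pass, then $O$, then $U(\theta)^\dagger$;
3. a marked pass.

Let $C_b$ apply $\mathcal O$ when the ancilla equals $b$. With the new parameters at zero, the operations preceding the three marked passes multiply to $I$, $C_1$ and $C_0$. Conjugating $X\otimes Q_k$ by these gives the generators $\mathcal D(Q_k)$, $\mathcal D(\mathcal OQ_k)$ and $\mathcal D(Q_k\mathcal O)$. The claim follows from (1). ∎

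## 4 Estimating curvature without quantum memory

An algorithm without quantum memory measures each copy of $\rho$ separately, choosing the measurement from earlier classical outcomes. In this setting, estimating the entries one at a time is optimal in copies up to a logarithm.

**Proposition 4 (Single copies give no reuse between entries).** Let $M\geq2$ and $\varepsilon\le1/10$. There is a network with $M$ parameters on $O(\log M)$ qubits for which any algorithm without quantum memory needs $\Omega(M^2/\varepsilon^2)$ copies of the unknown input to estimate $g$, or $H$, entrywise to error $\varepsilon$ with probability $2/3$. This holds even when the input is promised to be real.

The proof, in Appendix A, applies the likelihood-ratio method of [13] to pairwise products of random orthogonal matrices.

**Remark 5 (Existing methods).** Quantum gradient estimation, applied row by row, takes $\tilde O(M^{3/2}/\varepsilon)$ runs [7, 8, 9]. The $\tilde O(M/\varepsilon)$-query algorithm of Zhang and Shao [9] needs oracles for $F$ at complex arguments, which running the circuit does not provide. Simultaneous perturbation [14] uses few circuits per sample, but the variance of an entry grows with $M$. The protocols of [15, 16] require commuting generators or commuting blocks.

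Shadow tomography now needs only polylogarithmically many copies in any dimension [10, 11], and Li [12] achieves this in polynomial time. Applied directly, these results treat our problem as $M^2$ observables, each with a circuit of size $\Theta(M)$. For pure inputs one could instead store the $O(M)$ vectors behind (1) and (2) and estimate swap observables between them. That saves layer calls, but it holds $\Omega(M)$ data registers at once, and the stated time bound is an unspecified polynomial. None of these results establishes Definition 1 at order two.

## 5 Reusing information across runs and rows

We first assume access to the complex conjugates $\bar\rho$ and $\bar U_k$. This is automatic when a known circuit acts on $|0\rangle^{\otimes n}$, since one conjugates each gate. It also holds for a known circuit on unknown real data.

### 5.1 An unbiased protocol with coherent counters

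In the Markov chain analogue of [1], a sampled path yields a score vector whose covariance is a Fisher information matrix. We construct a quantum counterpart.

Give each parameter an integer counter. Whenever a run passes the $k$-th rotation, coherently add the eigenvalue of $P_k$ to counter $k$. If each counter starts in a superposition of width about $\sqrt M$, this disturbs the circuit only moderately. After $\Theta(M)$ runs, the accumulated fluctuations are as large as the initial width, and their covariance is proportional to a metric.

The obstacle is that the counters also drift. The drift of each counter depends on the back-action of all the others, and its fluctuations can be of order $M$. We remove it by *subtracting* an equal number of conjugate runs, which receive the same back-action.

Set $w=\lceil10\sqrt M\,\rceil$ and $N=w^2$. Define the unit vector
$$\phi(z)=w^{-1/2}\cos\frac{\pi z}{2w}\quad\text{for integers }|z|<w,$$
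with $\phi(z)=0$ otherwise. Let $v=\sum_zz^2\phi(z)^2\le N$ and $a_m=\sum_z\phi(z)\phi(z+2m)$. For $u\in\{0,\frac\pi5,\dots,\frac{4\pi}5\}$, put
$$q(u)=\frac15\sum_{m=-2}^{2}\frac{\cos 2mu}{a_m},\qquad\gamma=\sum_u|q(u)|.$$

> **Algorithm 1: One sample of the metric**
>
> 1. Draw $u_1,\dots,u_M$ independently from $|q|/\gamma$. Set $\theta'=\theta+u$ and $s=\prod_k\mathrm{sign}\,q(u_k)$.
> 2. Prepare $M$ counters, each in the state $\sum_z\phi(z)|z\rangle$.
> 3. Repeat $N$ times: run $U(\theta')$ on a fresh copy of $\rho$, coherently adding the eigenvalue of $P_k$ to counter $k$ after the $k$-th rotation. Discard the data register.
> 4. Repeat $N$ times: run $\overline{U(\theta')}$ on a fresh copy of $\bar\rho$, subtracting the eigenvalue of $\bar P_k$ in the same way. Discard the data register.
> 5. Measure the counters to obtain $z\in\mathbb Z^M$. Output $\hat g=s\gamma^M(zz^{T}-vI)/(2N)$.

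The ingredients have precedents. The counters are Fourier duals of the parameter registers in Jordan's algorithm [17], and resemble Sinha's weakly coupled pointers [18]. Conjugate pairs have been used in metrology [19] and learning [20], and the cancellation is a form of back-action evasion [21]. Step 1 is a quasi-probability inversion [22]. What we add is the identity (3) below, which reads the whole metric from the *covariance* of the pointers.

**Theorem 6 (Curvature from a linear number of runs).** Algorithm 1 uses $O(M)$ runs and $n+O(M\log M)$ qubits. Its output satisfies
$$\mathbb E\,\hat g=g(\theta),\qquad\Pr\big[|\hat g_{jk}|>1+t\big]\le4e^{-t/6}\quad\text{for all }j,k\text{ and }t\ge0.$$
Consequently, all entries of $g$ and $H$ can be estimated to error $\varepsilon$, with probability $1-\delta$, using
$$O\!\left(\frac{M\log(M/\delta)}{\varepsilon^2}\right)$$
runs and $O(M^2\log M\log(M/\delta)/\varepsilon^2)$ quantum and classical operations.

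*Proof.* **The final state.** No counter leaves $[-w-2N,\,w+2N]$, so $O(\log M)$ qubits implement it exactly and we may treat it as an element of $\ell^2(\mathbb Z)$. Identify $|z\rangle$ with the function $e^{izx}$ on the circle. All integrals below use the uniform probability measure.

In this representation, adding the eigenvalue of $P_k$ is multiplication by $e^{ix_kP_k}$. Subtracting the eigenvalue of $\bar P_k$ is multiplication by the complex conjugate, $e^{-ix_k\bar P_k}$.

Fix $u$. Let $\psi(x)$ be the result of applying $U(\theta'+x)$ to a purification of $\rho$, and retain the discarded registers for the analysis. The state before Step 5 is
$$\Psi(x)=f(x)\,\omega(x)^{\otimes N},\qquad\omega=\psi\otimes\bar\psi,\qquad f(x)=\prod_k\sum_z\phi(z)e^{izx_k}.$$
The function $f$ is real because $\phi$ is even.

**Second moments.** Since $\psi$ is a unit vector, $\langle\psi|\partial_k\psi\rangle=i\mu_k$ with $\mu_k$ real. Hence, for every $x$,
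$$\langle\omega|\partial_k\omega\rangle=i\mu_k-i\mu_k=0,$$
$$\langle\partial_j\omega|\partial_k\omega\rangle=2\,\mathrm{Re}\langle\partial_j\psi|\partial_k\psi\rangle-2\mu_j\mu_k=2g_{jk}(\theta'+x).$$
The value of counter $k$ is the operator $-i\partial_k$, so $\mathbb E[z_jz_k\mid u]=\int\langle\partial_j\Psi|\partial_k\Psi\rangle$. Expand by the product rule. The first identity eliminates every term in which the two derivatives fall on different factors of $\Psi$. Also $\int\partial_jf\,\partial_kf=v\,\delta_{jk}$. Therefore
$$\mathbb E[z_jz_k\mid u]=v\,\delta_{jk}+2N\int f(x)^2\,g_{jk}(\theta+u+x). \tag{3}$$

**Removing the bias.** In any one parameter $\theta_l$, the vectors $\psi$ and $\partial_k\psi$ contain only the frequencies $\pm1$. Thus $g_{jk}$ is a linear combination of the functions $\prod_le^{2im_l\theta_l}$ with $|m_l|\le2$. The integral in (3) multiplies such a function by $\prod_la_{m_l}$. Orthogonality of the fifth roots of unity gives $\sum_uq(u)e^{2imu}=1/a_m$ for $|m|\le2$. Averaging over $u$ with the weight $s\gamma^M$ cancels this multiplier exactly, so $\mathbb E\hat g=g(\theta)$.

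**The size of the weight.** Let $\mathsf S$ be the unit shift. For $|z|<w$ we have $\phi(z+1)+\phi(z-1)=2\cos(\pi/2w)\,\phi(z)$. It follows that
$$\|\mathsf S\phi-\phi\|^2=2-2\cos\frac{\pi}{2w}\le\frac{\pi^2}{4N},\qquad 0\le1-a_m=\tfrac12\|\mathsf S^{2m}\phi-\phi\|^2\le\frac{5m^2}N.$$
As $N\ge100M$, we get $a_m\ge4/5$ for $|m|\le2$. Writing $q(u)=\delta_{u,0}+\frac15\sum_m(a_m^{-1}-1)\cos2mu$ then shows
$$\gamma\le1+\sum_{|m|\le2}(a_m^{-1}-1)\le1+\frac{62.5}{N},\qquad\gamma^M\le e^{0.625}<2.$$

**Tails.** Fix $u$ and $k$. By Parseval's identity in the variables $x_l$ with $l\ne k$, the law of $z_k$ is a mixture of the laws obtained by fixing those variables. Once they are fixed,
$$\omega(x)^{\otimes N}=R\,e^{ix_k\Sigma}(\chi\otimes\bar\chi)^{\otimes N},\qquad\Sigma=\sum_{t=1}^N\big(P_k\otimes I-I\otimes\bar P_k\big)^{(t)},$$
where the unitary $R$ and the unit vector $\chi$ do not depend on $x_k$.

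The eigenspaces of $\Sigma$ are orthogonal. So $z_k$ is distributed as $\xi+\sigma$, where $\xi\sim\phi^2$ and $\sigma$ is the independent outcome of measuring $\Sigma$ on $(\chi\otimes\bar\chi)^{\otimes N}$. The variable $\xi$ is centered and bounded by $\sqrt N$. The variable $\sigma$ is a sum of $2N$ independent signs whose means cancel in pairs. Hoeffding's inequality gives $\Pr[z_k^2>tN]\le2e^{-t/6}$. Since $|\hat g_{jk}|\le1+|z_jz_k|/N$, the stated tail bound follows.

**Cost.** By Bernstein's inequality for subexponential variables [27] and a union bound, the average of $O(\log(M/\delta)/\varepsilon^2)$ samples has the required accuracy. A counter update copies the eigenvalue of $P_k$ to an ancilla, increments or decrements, and uncomputes the ancilla. This takes $O(\log M)$ gates. Preparing a counter takes $O(w\log M)$ gates, and forming $\hat g$ takes $O(M^2)$ arithmetic operations. One sample therefore costs $O(M^2\log M)$. Lemma 3 gives the result for $H$. ∎

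For the metric, the protocol never runs the circuit backwards. It also applies to the real inputs of Proposition 4, where the counters reduce the number of copies from $\Omega(M^2/\varepsilon^2)$ to $O(M\log M/\varepsilon^2)$.

### 5.2 A fully efficient protocol for quantum data

For general quantum data, $\bar\rho$ is unavailable. We therefore return to the architecture of [1]: guess a list of expectation values, check the guesses gently while rotating a batch of copies through the layers, and update a hypothesis after each mistake. We change the object being learned. Our hypothesis describes the Gram matrix $\Gamma_{jk}=\mathrm{Re}\langle Q_jQ_k\rangle$ and makes no reference to the Hilbert space.

**Theorem 7 (Second-order backpropagation in all resources).** Given copies of an arbitrary unknown $\rho$, and calls to the layers and their inverses, all entries of $g$ and $H$ can be estimated to error $\varepsilon$ with probability $1-\delta$. The algorithm uses

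- $\tilde O(M/\varepsilon^4)$ copies and $\tilde O(M^2/\varepsilon^4)$ quantum operations, on $\tilde O(n/\varepsilon^2)$ qubits;
- $\tilde O(M^2/\varepsilon^5)$ arithmetic operations, on a workspace of $\tilde O(M/\varepsilon^2)$ numbers with $\tilde O(1/\varepsilon)$ bits each.

The algorithm and proof are in Appendix B. Matrix multiplicative weights [24, 25] makes $\tilde O(M/\varepsilon^2)$ mistakes on the whole of $\Gamma$. That would be too many for one gradient, but it is only $\tilde O(1/\varepsilon^2)$ per row.

The remaining difficulty is classical time. The hypothesis is the exponential of a sparse matrix, and it becomes expensive to evaluate if mistakes concentrate on a few indices. We freeze such indices, double their weights and restart, in the spirit of Clarkson's reweighting [26]. After $O(\log M)$ rounds, every pair of indices has survived some round together.

**Corollary 8 (All higher orders).** Every network has backpropagation scaling at every fixed order $r\ge2$, in both quantum and classical resources.

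*Proof.* We have $\partial_kF(\theta)=F(\theta+\frac\pi4e_k)-F(\theta-\frac\pi4e_k)$. Applying this to $r-2$ of the indices expresses the order-$r$ tensor through $(2M)^{r-2}$ Hessians, each needed to precision $2^{2-r}\varepsilon$. To avoid storing them, treat each signed combination of $2^{r-2}$ shifted functions as one network. Add $r-2$ maximally mixed qubits that control the shifts, and multiply $O$ by their parity. The output of this network is $2^{2-r}$ times the required derivative of order $r-2$. Apply Theorem 7 to each of the $M^{r-2}$ networks, with failure probability $\delta/M^{r-2}$. ∎

### 5.3 A matching lower bound

Writing the answer already takes $\Omega(M^2)$ time. One might still hope to call the layers less often, or to improve the dependence on $\varepsilon$ by amplitude estimation. Neither is possible for black-box layers when $\varepsilon\ge M^{-1/2}$, beyond a logarithmic factor.

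Here a call applies $U_k$, $U_k^\dagger$, $\bar U_k$ or $U_k^T$. It may be controlled, and $k$ may be in superposition. All other operations are free.

**Theorem 9 (Layer calls needed for curvature).** There is a constant $\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and all sufficiently large $M$. Any algorithm that estimates $g$, or $H$, entrywise to error $\varepsilon$ with probability $2/3$ makes
$$\Omega\!\left(M^2\min\left\{\frac1{\varepsilon^2},\frac{\sqrt M}{\varepsilon}\right\}\right)$$
calls in the worst case. This holds even for $\rho=|0\rangle\langle0|^{\otimes n}$ with $n=O(\log M)$.

The proof is in Appendix C. For $\varepsilon\ge M^{-1/2}$, Theorem 6 meets this bound within a factor $O(\log M)$.

For smaller $\varepsilon$, the bound is met up to logarithms by a known method. The algorithm of [7] estimates the gradient of a circuit's acceptance probability with $\tilde O(\sqrt M/\varepsilon)$ uses of the circuit and its inverse, provided the order-$p$ partial derivatives are bounded by $2^p$. Apply it to the Hadamard test for $x\mapsto\mathrm{Im}\langle Q_jU(\theta)^\dagger U(\theta+x)\rangle$, whose gradient at zero is row $j$ of $\Gamma$. Replacing $Q_j$ by $I$ gives the means. The black-box cost for a known input is thus determined up to logarithms at every precision $\varepsilon\le\varepsilon_0$.

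## 6 Discussion

Measurement collapse does not prevent quantum models from matching the relative cost of classical differentiation at any order above the first. Our protocols do not make the gradient cheap. They spend $\tilde O(M)$ runs, and show that this budget already pays for the entire quadratic model. The layers are arbitrary, so taking them to be steps of a time evolution also gives all symmetrized two-time correlations of a Pauli observable at $M$ times from $\tilde O(M/\varepsilon^2)$ evolutions.

The results have two limitations. As in [1], accuracy is entrywise. This controls a quadratic form $x^THx$ to within $\varepsilon\|x\|_1^2$, and inverting an ill-conditioned metric still requires small $\varepsilon$. In addition, the counters must stay coherent for $O(M)$ runs, which points to fault-tolerant hardware.

We leave open whether $\tilde O(M^2/\varepsilon^2)$ total time is possible without the conjugate input, and whether the logarithm separating Theorems 6 and 9 is necessary.

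## Appendix A. Proof of Proposition 4

### A.1 Incompatible products

Let $K=\lfloor M/2\rfloor$, and let $D$ be the least power of two with $D\ge K^2$. We claim that there are orthogonal $D\times D$ matrices $A_j,B_k$, for $j,k\le K$, such that
$$\Big\|\sum_{j,k}x_{jk}A_j^TB_k\Big\|\le52\,\|x\|_F\quad\text{for all real }x. \tag{4}$$

Choose the matrices independently from the Haar measure. Fix unit vectors $y,y'$ and a matrix $x$ with $\|x\|_F=1$, and let $Z=\sum x_{jk}\langle A_jy,B_ky'\rangle$. A uniform unit vector $a$ satisfies $\mathbb Ee^{\langle a,b\rangle}\le e^{\|b\|^2/2D}$, and the right side is the corresponding expectation for $a\sim\mathcal N(0,I/D)$. To bound $\mathbb Ee^{DZ/2}$, we may therefore replace first the $A_jy$ and then the $B_ky'$ by such Gaussians. In terms of the singular values $s_i$ of $x$,
$$\mathbb Ee^{DZ/2}\le\prod_i(1-s_i^2/4)^{-D/2}\le e^{D/6}.$$
Hence $\Pr[Z>13]\le e^{-6.3D}$.

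Take $\frac14$-nets for $y$ and $y'$ and a $\frac12$-net for $x$. There are at most $9^{2D}5^{K^2}\le e^{6.1D}$ triples, so some choice of matrices has $Z\le13$ on all of them. Passing from the nets to the spheres loses a factor of two for $(y,y')$ and another for $x$ [27, Section 4.4]. This proves (4).

Let $J$ be the cyclic shift on $\mathbb R^4$. Set $W_j=A_j\otimes I$ and $W_{K+k}=B_k\otimes J$, with $W_M=I$ if $M$ is odd. Let $E_{jk}$ be the symmetric part of $W_j^TW_{K+k}$. Since $\mathrm{Tr}J=\mathrm{Tr}J^2=0$,
$$\|E_{jk}\|\le1,\qquad\mathrm{Tr}E_{jk}=0,\qquad\mathrm{Tr}E_{jk}^2=2D.$$
Applying (4) with $x_{jk}=\langle\psi|E_{jk}|\psi\rangle$ shows that every unit vector $\psi\in\mathbb C^{4D}$ satisfies
$$\sum_{j,k}\langle\psi|E_{jk}|\psi\rangle^2\le52^2. \tag{5}$$

### A.2 The network and the bound

Add a qubit in the state $|0\rangle$, and let every $P_l$ be $X$ and $O$ be $Z$ on that qubit. Take $\theta=0$, and choose the layers so that $V_l$ is the controlled-$W_l^T$ gate. Then $Q_l=\mathcal D(W_l)$ and $\mathcal O=O$. On data $\sigma$, equations (1) and (2) give
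$$g_{j,K+k}=\mathrm{Tr}[\sigma E_{jk}],\qquad H_{j,K+k}=-4g_{j,K+k}.$$

Let $\alpha=5\varepsilon\le\frac12$. On $\sigma_0=I/(4D)$, all these entries vanish. On $\sigma_{jk\pm}=(I\pm\alpha E_{jk})/(4D)$, we have $g_{j,K+k}=\pm5\varepsilon/2$. An estimation algorithm therefore distinguishes $\sigma_0$ from a uniformly random $\sigma_{jk\pm}$, and its two transcript distributions are at total variation distance at least $1/3$.

Suppose it uses $T$ copies. We may refine every measurement to rank one. Consider a transcript whose outcomes are proportional to the projectors onto $\psi_1,\dots,\psi_T$, and put $e_{tjk}=\langle\psi_t|E_{jk}|\psi_t\rangle$. By Jensen's inequality, the bound $\ln(1-y)\ge-2y$ on $[0,\frac12]$, and (5), its likelihood ratio is
$$\mathbb E_{j,k,\pm}\prod_t(1\pm\alpha e_{tjk})\ \ge\ \exp\Big(\tfrac12\sum_t\mathbb E_{j,k}\ln(1-\alpha^2e_{tjk}^2)\Big)\ \ge\ 1-\frac{52^2\alpha^2T}{K^2}.$$
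The total variation distance is thus at most $52^2\alpha^2T/K^2$, which forces $T=\Omega(M^2/\varepsilon^2)$. ∎

## Appendix B. Proof of Theorem 7

By Lemma 3 it suffices to estimate $g$. Append the identity to the list of generators, and write the resulting list as $Q_1,\dots,Q_K$. The matrix $\Gamma_{jk}=\mathrm{Re}\langle Q_jQ_k\rangle$ is real and positive semidefinite, with unit diagonal. Its last row contains the means. Estimates of $\Gamma$ to error $\varepsilon/3$, clipped to $[-1,1]$, therefore give $g$ to error $\varepsilon$. After rescaling, our task is to estimate $\Gamma$ to error $\varepsilon$.

### B.1 Checking one row

The next lemma combines the threshold search of Bădescu and O'Donnell [23] with the layer-by-layer rotation of [1]. We include a proof along their lines so that the gate count is explicit.

**Lemma 10 (Row check).** Given an index $j$, a set $A\subseteq[K]$ and real guesses $(a_k)_{k\in A}$, there is a procedure that, except with probability $\delta'$, does one of the following:

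- it accepts, and $|\Gamma_{jk}-a_k|\le\varepsilon$ for all $k\in A$; or
- it returns $k\in A$ and $\sigma\in\{\pm1\}$ with $\sigma(\Gamma_{jk}-a_k)\ge\varepsilon/2$.

It uses $\varepsilon^{-2}\mathrm{polylog}(K/\varepsilon\delta')$ copies of $\rho$ and $K\varepsilon^{-2}\mathrm{polylog}(K/\varepsilon\delta')$ operations.

*Proof.* Attach an ancilla in the state $|+\rangle$ to $\rho$, and apply $Q_j=V_j^\dagger P_jV_j$ controlled on it. Only $P_j$ needs the control. In the resulting state, $X\otimes Q_k$ has mean $\Gamma_{jk}$.

Let $\lambda=4\ln(100K)/\varepsilon$ and $m=\lceil C\lambda^2\rceil$, for a large constant $C$. Let $\Psi$ purify $m$ copies of this state, and let $E_k$ be the average of $X\otimes Q_k$ over the copies. Define
$$b_k(y)=\min\{1,e^{\lambda(|y-a_k|-\varepsilon)}\},\qquad B_k=b_k(E_k),\qquad\beta_k=b_k(\Gamma_{jk}).$$
The function $\ln b_k$ is $\lambda$-Lipschitz, so $|b_k(y)-\beta_k|\le\beta_k(e^{\lambda|y-\Gamma_{jk}|}-1)$. By Hoeffding's inequality, the outcome $y$ of measuring $E_k$ on $\Psi$ satisfies $\Pr[\lambda|y-\Gamma_{jk}|>t]\le2e^{-Ct^2/2}$. For $C$ large enough, this gives
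$$\|(B_k-\beta_k)\Psi\|\le\beta_k/10. \tag{6}$$

A *sweep* visits $k\in A$ in increasing order and performs the two-outcome measurement with Kraus operator $I-B_k$ for "continue". It halts on the other outcome.

To implement a sweep, advance all $m$ registers through the layers together. At layer $k$, the operator $E_k$ is the average of $X\otimes P_k$. Compute that average coherently, rotate a flag qubit by an angle depending on it, uncompute, and measure the flag. A sweep costs $O(Km\log m)$ operations.

Call $k$ *good* if $|\Gamma_{jk}-a_k|\le3\varepsilon/4$. Good indices have $\beta_k\le1/(100K)$. Suppose some guess is wrong by more than $\varepsilon$, so that its $\beta_k$ equals $1$. We show that the sweep halts at an index that is not good with probability at least $1/15$.

Number the tests consecutively. Let $t$ be the first index with $\sum_{i\le t}\beta_i\ge1$, so that this sum is at most $2$. Write $\Psi_i=(I-B_i)\cdots(I-B_1)\Psi$ and $\pi_i=\prod_{l\le i}(1-\beta_l)$. Telescoping with (6) gives
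$$\|\Psi_t-\pi_t\Psi\|\le\sum_{i\le t}\pi_{i-1}\beta_i/10\le1/10.$$
Hence $|\langle\Psi|\Psi_t\rangle|\le e^{-1}+\frac1{10}<\frac12$.

The probability $s_i$ of halting at test $i$ is at least $\langle\Psi_{i-1}|B_i|\Psi_{i-1}\rangle$, and (6) gives $\langle\Psi|B_i|\Psi\rangle\le1.1\beta_i$. Let $s$ be the probability of halting at an index that is not good. Two applications of Cauchy–Schwarz give
$$\frac12\le\Big|\sum_{i\le t}\langle\Psi|B_i|\Psi_{i-1}\rangle\Big|\le\sum_{i\le t}\sqrt{1.1\beta_is_i}\le\sqrt{0.011}+\sqrt{2.2\,s}.$$
Thus $s\ge1/15$.

Repeat the sweep $O(\log(1/\delta'))$ times on fresh batches. After a halt at $k$, obtain an estimate $b$ of $\Gamma_{jk}$ to error $\varepsilon/8$ from fresh copies. If $|b-a_k|\ge5\varepsilon/8$, return $k$ and the sign of $b-a_k$. If this never happens, accept. When all these estimates are accurate, any returned pair is valid, and a halt at an index that is not good causes a return. A union bound completes the proof. ∎

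### B.2 Learning the Gram matrix

Set
$$\eta=\frac\varepsilon{16},\qquad T=\frac{256K\ln(2K)}{\varepsilon^2},\qquad R=2\lceil\log_2(2K)\rceil+1,\qquad\Delta=\Big\lceil\frac{2TR}K\Big\rceil.$$
For integer weights $w_i\ge1$ and a real symmetric matrix $Y$, define
$$L_{jk}=\frac{e_je_k^T+e_ke_j^T}{2\sqrt{w_jw_k}},\qquad h_{jk}=\mathrm{Tr}[e^YL_{jk}]=\frac{(e^Y)_{jk}}{\sqrt{w_jw_k}}.$$

> **Algorithm 2: The Gram matrix from quantum data**
>
> Set every $w_i=1$. Repeat the following round $R$ times.
>
> 1. Set $Y=0$ and unfreeze all indices.
> 2. For $j=1,\dots,K$, repeat (a)–(d) until row $j$ is accepted or $j$ is frozen.
>    - (a) Compute guesses $a_k$ with $|a_k-h_{jk}|\le\varepsilon/4$. Run the row check on the unfrozen indices $k\ne j$.
>    - (b) If it accepts, output these $a_k$ as estimates of $\Gamma_{jk}$ and go to the next row.
>    - (c) Otherwise it returns $(k,\sigma)$. Compute $h_{jj}$ and $h_{kk}$ to error $1/4$. If the computed value is at least $3$ for some $i\in\{j,k\}$, update $Y\leftarrow Y-\eta L_{ii}$ for one such $i$. If not, update $Y\leftarrow Y+\eta\sigma L_{jk}$.
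>    - (d) Freeze any index $i$ that has now appeared in $\Delta w_i$ updates in this round.
> 3. Double the weight of every frozen index.

Assume for now that every row check is correct. Then every output is accurate to $\varepsilon$, and the diagonal of $\Gamma$ is known. It remains to show that every off-diagonal entry is output, and to bound the cost.

**A round has at most $T$ updates.** Suppose the total weight $W=\sum_iw_i$ is at most $2K$. The matrix $G_{jk}=\sqrt{w_jw_k}\,\Gamma_{jk}$ is positive semidefinite with trace $W$, and $\mathrm{Tr}[GL_{jk}]=\Gamma_{jk}$. Consider the potential
$$\Phi(Y)=\mathrm{Tr}\,e^Y-\mathrm{Tr}[GY].$$
Initially $\Phi=K\le W$. If $y$ is the largest eigenvalue of $Y$, then $\Phi(Y)\ge e^y-Wy\ge W-W\ln W$. So $\Phi$ can fall by at most $2K\ln(2K)$.

Each $L_{jk}$ has norm at most one. The Golden–Thompson inequality and the bound $e^t\le1+t+t^2$ on $[-1,1]$ give
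$$\Phi(Y+\eta\sigma L_{jk})-\Phi(Y)\le-\eta\sigma(\Gamma_{jk}-h_{jk})+\eta^2\,\mathrm{Tr}[e^YL_{jk}^2].$$

In a diagonal update, $h_{ii}\ge11/4$ and $\mathrm{Tr}[e^YL_{ii}^2]\le h_{ii}$. The change is at most $-\eta(h_{ii}-1)+\eta^2h_{ii}\le-\eta$.

In an off-diagonal update, $\sigma(\Gamma_{jk}-h_{jk})\ge\varepsilon/4$ and $\mathrm{Tr}[e^YL_{jk}^2]\le(h_{jj}+h_{kk})/4\le2$. The change is at most $-\eta\varepsilon/4+2\eta^2=-\varepsilon^2/128$.

Every update thus lowers $\Phi$ by at least $\varepsilon^2/128$, and there are at most $T$ of them.

**Every entry is output.** An update involves at most two indices, and a frozen index $i$ has appeared in $\Delta w_i$ updates. The indices frozen in one round therefore have total weight at most $2T/\Delta\le K/R$. By induction, $W\le K+rK/R\le2K$ after $r\le R$ rounds, which justifies the assumption above.

Each freeze doubles a weight, so no index is frozen in more than $\log_2(2K)$ rounds. Since $R>2\log_2(2K)$, any two indices $j\ne k$ have a round in which neither is frozen. In that round, row $j$ is accepted with $k$ among the checked indices.

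**The hypothesis is cheap to evaluate.** Frozen indices receive no updates, so index $i$ appears in at most $\Delta w_i$ updates per round. For any real vector $x$,
$$|x^TL_{jk}x|\le\frac12\Big(\frac{x_j^2}{w_j}+\frac{x_k^2}{w_k}\Big).$$
Summing over the updates yields
$$\|Y\|\le\eta\Delta=O(\log^2K/\varepsilon).$$
The Taylor series of $e^Ye_j$, truncated at degree $O(\eta\Delta+\log(1/\varepsilon))$, therefore gives row $j$ of $h$ to error $\varepsilon/8$. The matrix $Y$ has at most $2T$ nonzero entries, so this takes $\tilde O(K/\varepsilon^3)$ arithmetic operations. Rounding errors grow by at most a factor $\mathrm{poly}(K/\varepsilon)\,e^{\|Y\|}$, so $\tilde O(1/\varepsilon)$ bits per number suffice.

**Total cost.** There are at most $R(K+T)=O(K\log^2K/\varepsilon^2)$ row checks, each accompanied by at most three row evaluations. Take $\delta'=\delta/(R(K+T))$ in Lemma 10, and abort if a round exceeds $T$ updates. By a union bound, all checks are correct with probability at least $1-\delta$. Only one batch of copies and the sparse matrix $Y$ are held at any time, apart from $O(K)$ working numbers. Multiplying the costs gives Theorem 7. ∎

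## Appendix C. Proof of Theorem 9

We hide many signs in an evolution that is spread thinly over $\Theta(M)$ layers. We then bound the dimension that the algorithm's final states can approximately span. Dimension counting for query algorithms goes back to [28], and weak oracles were used to obtain precision dependence in [29].

### C.1 The hard networks

There is a constant $C\ge4$ such that at least half of all $d\times d$ sign matrices have norm at most $C\sqrt d$, for every $d$ [27, Theorem 4.4.5]. For $d\le16$, all of them do. Put
$$\varepsilon_0=\frac1{4C},\qquad K=\lfloor M/3\rfloor,\qquad d=\min\{K,\lfloor(4C\varepsilon)^{-2}\rfloor\},\qquad\eta=2C\varepsilon\sqrt d\le\tfrac12.$$

Let $\mathcal B$ be the set of $K\times K$ block-diagonal matrices with $\lfloor K/d\rfloor$ such blocks, padded with zeros. Each is specified by $S=d^2\lfloor K/d\rfloor\ge Kd/2$ signs. We have $|\mathcal B|\ge2^{0.99S}$, since the norm constraint costs at most one bit per block, and only when $d>16$.

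On $2+\lceil\log_2K\rceil$ qubits, let $|a_j\rangle=|01\rangle|j-1\rangle$ and $|b_k\rangle=|10\rangle|k-1\rangle$. For $B\in\mathcal B$, define
$$\Lambda_B=2\varepsilon\sum_{j,k}B_{kj}\big(|b_k\rangle\langle a_j|-|a_j\rangle\langle b_k|\big).$$
This matrix is real and antisymmetric, has norm at most $\eta$, and annihilates the all-zero state $|0\rangle$.

Set $U_{K+1}=\dots=U_{2K}=e^{\Lambda_B/K}$, and let all other layers be the identity. Let $P_j$ and $P_{2K+k}$ be the strings of $X$ operators that take $|0\rangle$ to $|a_j\rangle$ and $|b_k\rangle$ respectively. The remaining generators are arbitrary. Take $\theta=0$, and let $O$ be $Z$ on the first qubit.

Then $Q_j|0\rangle=|a_j\rangle$ and $Q_{2K+k}|0\rangle=e^{-\Lambda_B}|b_k\rangle$. The operator $\mathcal O$ fixes $|0\rangle$ and negates $e^{-\Lambda_B}|b_k\rangle$. Therefore
$$g_{j,2K+k}=\langle b_k|e^{\Lambda_B}|a_j\rangle,\qquad H_{j,2K+k}=-4g_{j,2K+k}.$$

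The matrix with entries $\langle b_k|e^{\Lambda_B}|a_j\rangle$ is obtained from $2\varepsilon B$ by replacing each singular value $s$ with $\sin s$. Since $|\sin s-s|\le s/24$ on $[0,\frac12]$, the two matrices differ by at most $2\varepsilon\sqrt S/24$ in Frobenius norm. So at most $S/144$ of their entries differ by $\varepsilon$ or more. Taking signs of an $\varepsilon$-accurate estimate of $g$, or of $-H$, recovers all but at most $S/100$ of the signs of $B$.

### C.2 Counting dimensions

Consider an algorithm with $T$ calls, and defer its measurements. The layers are real and orthogonal, so every call has the form $\exp(Z\otimes\Lambda_B/K)$, where $Z$ is a diagonal operator on the control registers with entries in $\{0,\pm1\}$.

Expand these exponentials. The final state becomes $\Psi(B)=\sum_p\Psi_p(B)$, where $\Psi_p$ is a homogeneous polynomial of degree $p$ in the $S$ signs and
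$$\|\Psi_p(B)\|\le\frac{\tau^p}{p!}\quad\text{for }B\in\mathcal B,\qquad\tau=\frac{T\eta}K.$$
Let $p_0=\lceil6\tau\rceil+4$. For $p>p_0$ we have $\tau^p/p!\le(e\tau/p)^p\le2^{-p}$, so these terms have total norm at most $1/16$.

Reduce the remaining terms using $B_{kj}^2=1$ for the $S$ sign entries. They then lie in a subspace that does not depend on $B$ and has dimension at most $\binom S{\le p_0}$. Its projector $\Pi$ satisfies $\|(I-\Pi)\Psi(B)\|\le1/16$ for every $B\in\mathcal B$.

Let $E_B$ project onto the outputs whose decoded signs differ from $B$ in at most $S/100$ places. Correctness gives
$$\|E_B\Pi\Psi(B)\|\ge\sqrt{2/3}-\tfrac1{16}>\tfrac34,$$
and so $\mathrm{Tr}[E_B\Pi]\ge1/2$. Each output is that close to at most $\binom S{\le S/100}\le2^{0.09S}$ sign patterns. Summing over $B$ gives
$$\tfrac12\,2^{0.99S}\le\sum_{B\in\mathcal B}\mathrm{Tr}[E_B\Pi]\le2^{0.09S}\binom S{\le p_0}.$$

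Since $\binom S{\le S/4}\le2^{0.82S}$, this forces $p_0>S/4$ for large $M$. Hence $\tau=\Omega(S)$, and
$$T=\frac{K\tau}\eta=\Omega\!\left(\frac{K^2\sqrt d}{\varepsilon}\right)=\Omega\!\left(M^2\min\left\{\frac1{\varepsilon^2},\frac{\sqrt M}\varepsilon\right\}\right).\qquad∎$$
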